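# The Sets of Points of Subdifferential Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A locally Lipschitzian function on $\mathbb R^n$ is Clarke regular exactly at the points where its Hadamard subdifferential is closed. We ask which sets of points arise in this way. On the line they are the unions of a $G_\delta$ set and a countable set. In $\mathbb R^n$ we characterize, for each $d$, the set of regular points where the subdifferential has dimension $d$, together with the directions of the subdifferential there. This determines the sets of all regular points up to countably many Lipschitzian surfaces of codimension two. The answers are the same for continuous functions, if regular points are required to have a nonempty subdifferential. We also prove that a locally Lipschitzian function is generically strictly differentiable if it is regular along $C^1$ hypersurfaces that cross transversally at a dense set of points.

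## 1 Introduction

The Clarke subdifferential $\partial^C f$ of a function $f$ always contains its Hadamard subdifferential $\partial^H f$. The usual hypothesis for equality in Clarke's calculus rules [4] is that

$$(\star)\qquad \partial^H f(x)=\partial^C f(x)\neq\varnothing .$$

We call such a point $x$ *regular* and write $R(f)$ for the set of regular points. For directionally Lipschitzian functions, Bounkhel and Thibault [3] characterized $(\star)$ by the closedness of $\partial^H f$ at $x$ and a condition on the domains of the directional derivatives. For locally Lipschitzian functions only the closedness remains. Regularity at a point is thus a continuity property of $\partial^H f$ at that point. The sets of continuity points of real functions on $\mathbb R^n$ are exactly the $G_\delta$ sets, so one may ask for the corresponding description of the sets $R(f)$. We have not found this question in the literature.

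The analogous question for differentiability was answered by Zahorski [12] on the line, and for convex functions on $\mathbb R^n$ by Zajíček [13] and Pavlica [9]. The tangent and normal directions of the singular sets of convex functions are studied in [1] and [8]. The work closest to ours is Zajíček [14]. He proved that, for a locally Lipschitzian function that is regular everywhere, the set where $\dim\partial^C f(x)\ge d$ is covered by countably many Lipschitzian surfaces of codimension $d$. He also gave versions of this covering theorem for arbitrary functions. At the other extreme, it follows from Borwein and Wang [2] that a typical nonexpansive function has no regular point.

Covering properties do not suffice to describe $R(f)$. We shall see that $\mathbb Q\times\mathbb R$ and $\mathbb R\times\mathbb Q$ are each the set of regular points of a Lipschitzian function on the plane, while their union is not. The missing information lies in the directions of the subdifferential. For a continuous function $f$ on $\mathbb R^n$ we split

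$$(\star\star)\qquad R(f)=R_0(f)\cup R_1(f)\cup\dots\cup R_n(f)$$

into *layers* according to the dimension of $\partial^C f(x)$. The layer $R_0(f)$ is the set of points of strict differentiability. Our main result, Theorem 4.1, characterizes for each $d\ge1$ the triple formed by the singular set of order $d$, the layer $R_d(f)$, and the field of subspaces parallel to $\partial^C f$ on that layer. There are three conditions: the layer is an $F_{\sigma\delta}$ set, the field is piecewise continuous, and the layer is piecewise orthogonal to the field.

These conditions are necessary for every continuous function. Conversely, they allow one to construct a Lipschitzian function with no other regular point in the singular set. The answer is therefore the same for every intermediate class, such as the continuous directionally Lipschitzian functions. For $n=1$ we obtain a complete description of the sets $R(f)$. For $n\ge2$ we describe each layer exactly, but the union $(\star\star)$ only up to a set of codimension two. An example shows that different layers do constrain one another.

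Section 2 fixes the notation and recalls the facts we use. Section 3 contains the constructions. In Section 4 we prove the characterization and derive its consequences. Section 5 treats crossing hypersurfaces and gives the examples.

## 2 Preliminaries

We use the Euclidean norm $|\cdot|$ for vectors and the operator norm $\|\cdot\|$ for matrices. The letter $e$ always denotes a unit vector, and $\pi_V$ is the orthogonal projection onto a subspace $V$. *Smooth* means $C^\infty$, and *null* refers to Lebesgue measure. A *Lipschitzian surface* of dimension $m$ is the graph of a Lipschitzian map from an $m$-dimensional subspace into its orthogonal complement; for $m=0$ it is a point.

Let $f\colon\mathbb R^n\to\mathbb R$ be continuous and put $z_x:=(x,f(x))$. The Fréchet normal cone $N_F(x)$ to $\operatorname{epi}f$ at $z_x$ consists of the vectors $\xi$ with $\langle\xi,z-z_x\rangle\le o(|z-z_x|)$ for $z\in\operatorname{epi}f$. The limiting cone $N_L(x)$ consists of the limits of Fréchet normals at points of $\operatorname{epi}f$ tending to $z_x$. Its closed convex hull is the Clarke cone $N_C(x)$. In finite dimensions the Hadamard and Fréchet subdifferentials coincide, and

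$$\partial^H f(x)=\{p:(p,-1)\in N_F(x)\},\qquad \partial^C f(x)=\{p:(p,-1)\in N_C(x)\}.$$

A vector of $\mathbb R^{n+1}$ is *horizontal* if its last coordinate is zero.

**Proposition 2.1 (see [10, Chapters 6, 8 and 9])** *Let $f\colon\mathbb R^n\to\mathbb R$ be continuous.*

(i) *$N_F(x)$ is closed and convex, $N_F(x)\subset N_L(x)\subset\mathbb R^n\times\,]-\infty,0]$, and $N_L$ has closed graph.*

(ii) *If $l$ is orthogonal to $N_C(x)$, then $\operatorname{dist}(z+tl,\operatorname{epi}f)=o(t)$ as $t\downarrow0$ and $z\to z_x$ in $\operatorname{epi}f$.*

(iii) *$f$ is Lipschitzian near $x$ if and only if $N_L(x)$ contains no nonzero horizontal vector.*

**Proposition 2.2 (see [4, Chapter 2] and [3, Proposition 4.1])** *Let $g$ be locally Lipschitzian on $\mathbb R^n$.*

(i) *$\partial^Cg$ is locally bounded and has closed graph and nonempty values. The support function of $\partial^Cg(x)$ is*
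$$g^0(x;h):=\limsup_{y\to x,\ t\downarrow0}t^{-1}[g(y+th)-g(y)].$$

(ii) *For any null set, $\partial^Cg(x)$ is the convex hull of the limits of gradients $\nabla g(y_i)$ with $y_i\to x$ outside that set.*

(iii) *$\partial^Cg(x)$ is a singleton if and only if $g$ is strictly differentiable at $x$.*

(iv) *$x\in R(g)$ if and only if $t^{-1}[g(x+th)-g(x)]\to g^0(x;h)$ as $t\downarrow0$, for every $h$.*

For a continuous $f$ we put

$$V_f(x):=\{v\in\mathbb R^n:(v,0)\in\operatorname{span}N_L(x)\},$$

$$S_d(f):=\{x:\dim V_f(x)\ge d\},\qquad R_d(f):=\{x\in R(f):\dim V_f(x)=d\}.$$

If $\partial^Cf(x)\ne\varnothing$, then $N_C(x)$ is the closed cone generated by $\partial^Cf(x)\times\{-1\}$. In that case $V_f(x)$ is the subspace parallel to $\partial^Cf(x)$, and $\operatorname{span}N_C(x)$ has dimension $\dim V_f(x)+1$. It also follows that

$$x\in R(f)\iff N_L(x)=N_F(x)\text{ and this cone contains a nonhorizontal vector}.\tag{1}$$

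By Propositions 2.1(iii) and 2.2(iii), $V_f(x)=\{0\}$ exactly when $f$ is strictly differentiable at $x$. Hence $R_0(f)=\mathbb R^n\setminus S_1(f)$.

**Definition 2.1** Let $1\le d\le n$, let $R\subset S\subset\mathbb R^n$, and let $V$ assign to each $x\in R$ a $d$-dimensional subspace of $\mathbb R^n$. The triple $(S,R,V)$ is *admissible of order $d$* if the following conditions hold.

(A1) $R$ is an $F_{\sigma\delta}$ set.

(A2) $S$ is the union of countably many compact sets $F_j$ such that the restriction of $V$ to each $R\cap F_j$ is continuous.

(A3) $R$ is covered by countably many compact sets $P_k$ such that, for each $k$ and each $x\in R\cap P_k$,
$$|\pi_{V(x)}(y'-y)|=o(|y'-y|)\quad\text{as } y,y'\to x\text{ in }P_k .$$

In (A3), each $x\in R\cap P_k$ lies in a closed ball with rational centre and radius in which $|\pi_{V(x)}(y'-y)|\le|y'-y|/2$ for $y,y'\in P_k$. After intersecting with such balls, we may assume that *each $P_k$ lies in a Lipschitzian surface of dimension $n-d$*. In particular each $P_k$ is then null.

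## 3 General Results

For a locally Lipschitzian function $g$ we put

$$\omega(g;x,e):=g^0(x;e)+g^0(x;-e),\qquad \Delta_t(g;x,e):=t^{-1}[g(x+te)+g(x-te)-2g(x)],$$

$$\delta(g;x,e):=\omega(g;x,e)-\liminf_{t\downarrow0}\Delta_t(g;x,e).$$

The number $\omega(g;x,e)$ is the width of $\partial^Cg(x)$ in the direction $e$. It is upper semicontinuous in $x$, it vanishes exactly when $e\perp V_g(x)$, and it is at least $\limsup_{t\downarrow0}\Delta_t(g;x,e)$. In a series of Lipschitzian functions we tacitly subtract constants from the terms when this is needed for convergence.

**Lemma 3.1** *Let $g$, $h$ and $g_i$ be Lipschitzian on $\mathbb R^n$.*

(i) *$x\in R(g)$ if and only if $\delta(g;x,e)=0$ for all $e$. In that case $\Delta_t(g;x,e)\to\omega(g;x,e)$.*

(ii) *Adding $h$ to $g$ changes $\omega$ and $\delta$ by at most $4\operatorname{Lip}h$. It leaves them unchanged at the points where $h$ is strictly differentiable.*

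(iii) *If $\sum\operatorname{Lip}g_i<\infty$ and every $g_i$ is regular at $x$, then $\sum g_i$ is regular at $x$ and $\omega(\sum g_i;x,e)=\sum\omega(g_i;x,e)$. In particular the sum is strictly differentiable at $x$ if all its terms are.*

**Proof** Regularity clearly gives $\Delta_t\to\omega$. Conversely, if $\delta(g;x,e)=0$, then

$$\liminf_{t\downarrow0}t^{-1}[g(x+te)-g(x)]\ge\omega(g;x,e)-g^0(x;-e)=g^0(x;e).$$

This proves (i). As functions of $g$, $\omega$ is a seminorm and $\Delta_t$ is linear, and both are bounded in absolute value by $2\operatorname{Lip}g$. This gives (ii). It also shows that $\omega(\sum g_i)\le\sum\omega(g_i)$ and that $\sum\Delta_t(g_i)$ converges uniformly in $t$. Hence $\Delta_t(\sum g_i)\to\sum\omega(g_i)$, and (iii) follows from (i). ■

The next lemma removes any $F_\sigma$ set from the set of regular points. Its idea, to enlarge the Clarke subdifferential by a full ball, is that of Borwein and Wang [2].

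**Lemma 3.2** *Let $g$ be Lipschitzian on $\mathbb R^n$ and let $Z$ be an $F_\sigma$ set. There is a Lipschitzian function $f$ such that $f-g$ is strictly differentiable at every point outside $Z$, while $x\notin R(f)$ and $V_f(x)=\mathbb R^n$ for all $x\in Z$.*

**Proof** Let $K$ be a nonempty compact set. We first construct a $1$-Lipschitzian function $b$, smooth off $K$, such that

$$\omega(g+\varepsilon b;x,e)\ge2\varepsilon\quad\text{and}\quad\delta(g+\varepsilon b;x,e)\ge2\varepsilon\qquad\text{for all }x\in K,\ e\text{ and }\varepsilon>0.\tag{2}$$

Let $\Gamma$ be the set of triples $(x,\xi,p)$ with $x\in K$, $|p|\le1$, and $\xi$ a limit of gradients $\nabla g(y)$ along a sequence $y\to x$, $y\ne x$. Choose distinct points $y_k$ of differentiability of $g$ and vectors $p_k$ with $|p_k|<1$, such that $\operatorname{dist}(y_k,K)\to0$ and every element of $\Gamma$ is a cluster point of $(y_k,\nabla g(y_k),p_k)$. Put $b_0:=0$ and

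$$b_k(y):=b_{k-1}(y)+\chi_k(|y-y_k|)\,\langle p_k-\nabla b_{k-1}(y_k),\,y-y_k\rangle .$$

Here $\chi_k\colon[0,\infty[\,\to[0,1]$ is smooth, equals $1$ near $0$, vanishes beyond a radius $r_k\le2^{-k}$, and satisfies $|s\chi_k'(s)|\le r_k$. Such a function exists for every $r_k>0$, because $\int_0 ds/s$ diverges.

For $|y-y_k|\le r_k$ we have $\nabla b_k(y)=(1-\chi_k)\nabla b_{k-1}(y_k)+\chi_kp_k+O(r_k)$. So a small $r_k$ preserves the inequality $\sup|\nabla b_k|<1$. Once $b_k$ is defined, choose $t_k\in\,]0,1/k]$ with $|\Delta_{t_k}(b_k;\cdot,\cdot)|\le1/k$. At each step we also take $r_k$ so small that

$$|b_k(y)-b_{k-1}(y)|\le2^{-k}\min\{t_i,|y-y_i|^2\}\qquad\text{for all }y\text{ and all }i<k.$$

The limit $b$ of the $b_k$ is $1$-Lipschitzian and smooth off $K$. It satisfies $\nabla b(y_k)=p_k$ and $|\Delta_{t_k}(b;\cdot,\cdot)|\le1/k+2^{2-k}$. By Proposition 2.2(ii), $\xi+\varepsilon p\in\partial^C(g+\varepsilon b)(x)$ for all $(x,\xi,p)\in\Gamma$. Hence, for $x\in K$,

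$$\omega(g+\varepsilon b;x,e)\ge\omega(g;x,e)+2\varepsilon,\qquad\liminf_{t\downarrow0}\Delta_t(g+\varepsilon b;x,e)\le\omega(g;x,e).$$

This proves (2).

We may assume that $Z=\bigcup_{i\ge1}K_i$ with $K_i$ nonempty and compact. Put $f_0:=g$ and $f_i:=f_{i-1}+10^{-i}b^{(i)}$, where $b^{(i)}$ is constructed for $f_{i-1}$ and $K_i$. Let $f:=\lim f_i$. Since $\operatorname{Lip}(f-f_i)\le10^{-i}/9$, Lemma 3.1(ii) and (2) show that $\omega(f;x,e)$ and $\delta(f;x,e)$ are positive for all $x\in K_i$ and all $e$. Outside $Z$, the function $f-g$ is strictly differentiable by Lemma 3.1(iii). ■

For the rest of the section fix $d\in\{1,\dots,n\}$, and let $\mathcal O$ be the set of $d\times n$ matrices with orthonormal rows. Let $P$ be a nonempty compact null set. A *defining map* of $P$ is a Lipschitzian map $u\colon\mathbb R^n\to\mathbb R^d$ that vanishes on $P$, and possibly elsewhere, and is smooth off $P$. It is *adapted to $A\in\mathcal O$ at $x\in P$* if $Du(y)\to A$ as $y\to x$, $y\notin P$. Since $P$ is null, this implies $u(y)=A(y-x)+o(|y-x|)$.

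To regularize $|u|$ off $P$, take a smooth function $\rho\ge0$ with bounded gradient and zero set $P$, and put

$$v:=(|u|^2+\rho^2)^{1/2},\qquad\text{so that}\quad\nabla v=Du^T\frac uv+\frac\rho v\nabla\rho\quad\text{off }P.\tag{3}$$

The function $v$ is Lipschitzian, $|u|\le v\le|u|+\rho$, and $\nabla\rho=0$ on $P$.

The following lemma is the main construction. It produces kinks of the same size along countably many sets, whose union may be dense. Such kinks cannot simply be added. Instead, each new kink replaces the normal part of the gradient in a thin layer.

**Lemma 3.3** *Let $C\subset\mathbb R^n$ be compact and let $A\colon\mathbb R^n\to\mathcal O$ be any map. Let $P_1,P_2,\dots$ be nonempty compact null subsets of $C$, not necessarily distinct, with defining maps $u_k$. Let $\Omega$ be the set of $x\in C$ such that $A$ is continuous at $x$ and $u_k$ is adapted to $A(x)$ at $x$ whenever $x\in P_k$. Then $\Omega$ is a $G_\delta$ set, and there is a $2$-Lipschitzian function $g$, smooth off $C$, with the following properties.*

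(i) *If $x\in\Omega\cap\bigcup P_k$, then $x\in R(g)$ and $\omega(g;x,e)=2|A(x)e|$ for all $e$.*

(ii) *If $x\notin\bigcup P_k$, then $\liminf_{t\downarrow0}\Delta_t(g;x,e)\le0$ for all $e$.*

**Proof** The continuity points of $A$ form a $G_\delta$ set. At such a point $x\in P_k$, adaptedness means that the upper semicontinuous function $x\mapsto\limsup_{y\to x,\,y\notin P_k}\|Du_k(y)-A(y)\|$ vanishes. Hence $\Omega$ is a $G_\delta$ set.

*Step 1: the construction.* Fix a smooth concave nondecreasing function $\beta\colon[0,\infty[\,\to[0,1]$ with $\beta(s)=s$ for $s\le1/2$. Define a smooth map of $\mathbb R^d$ by $B(\xi):=\beta(|\xi|)\xi/|\xi|$ and $B(0):=0$. The matrix $DB(\xi)$ is symmetric, and its eigenvalues are among $\beta'(|\xi|)$ and $\beta(|\xi|)/|\xi|$. Therefore

$$\|I-DB(\xi)\|\le1-\beta'(|\xi|),\qquad|\beta(s)-s\beta'(s)|\le1,\qquad|B(\xi)-DB(\xi)\xi|\le1.\tag{4}$$

Put $Q_k:=P_1\cup\dots\cup P_k$ and $Q_0:=\varnothing$, with $\operatorname{dist}(\cdot,\varnothing)=+\infty$. Starting from $g_0:=0$ and $\lambda_0:=0$, we construct functions $g_k$ on $\mathbb R^n$, smooth off $Q_k$, and smooth maps $\lambda_k\colon\mathbb R^n\setminus Q_k\to\mathbb R^d$ with $|\lambda_k|\le1$.

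Once $g_k$ is known, let $\tau_k(y)$ be half the supremum of the radii $s\in[0,1/k]$ such that the open ball of centre $y$ and radius $s$ misses $Q_k$ and $\nabla g_k$ oscillates by at most $1/k$ on it. The function $\tau_k$ is $\frac12$-Lipschitzian and positive off $Q_k$.

Suppose that $g_{k-1}$ and $\lambda:=\lambda_{k-1}$ are known, and write $u:=u_k$. Let $U_k$ be the interior of the set of points $y$ such that

$$\operatorname{dist}(y,P_k)<\min\{1/k,\operatorname{dist}(y,Q_{k-1})\}$$

and either $y\in P_k$ or $\|Du(y)-A(y)\|\le2^{-k-2}$. Then $U_k$ contains $(\Omega\cap P_k)\setminus Q_{k-1}$, and it misses a neighbourhood of each point of $Q_{k-1}\setminus P_k$.

The compact set $Y_k:=Q_k\setminus U_k$ contains $Q_{k-1}$, and $P_k\cap U_k$ is relatively closed in $\mathbb R^n\setminus Y_k$. Choose a smooth function $\zeta\colon\mathbb R^n\setminus Y_k\to[0,1]$ that equals $1$ on $P_k\cap U_k$ and has its relative support in $U_k$. Define $v$ by (3) for $P_k$, with $|\nabla\rho|\le2^{-k-2}$. Finally choose a smooth function $r>0$ on $\mathbb R^n\setminus Y_k$ such that

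$$2r|\nabla\zeta|+r\|D\lambda\|+2|\nabla r|\le2^{-k-2}\min\{1,\operatorname{dist}(\cdot,Y_k)\},\tag{5}$$

$$2r\le2^{-k}\min\{1,\operatorname{dist}(\cdot,Y_k)^2,\tau_1,\dots,\tau_{k-1}\}.\tag{6}$$

One obtains $r$ by summing the members of a locally finite partition of unity with compact supports, each multiplied by a sufficiently small positive constant.

With $s:=v/r$ and $\xi:=u/r$, put

$$h_k:=\zeta r\,[\beta(s)-\langle\lambda,B(\xi)\rangle]\ \text{ off }Y_k,\qquad h_k:=0\ \text{ on }Y_k,\qquad g_k:=g_{k-1}+h_k,$$

$$\lambda_k:=(1-\zeta)\lambda+\zeta\Big[(I-DB(\xi))\lambda+\beta'(s)\frac uv\Big]\quad\text{off }Q_k .$$

Since $s\ge|\xi|$, by (4) the last bracket has norm at most $1-\beta'(|\xi|)+\beta'(s)\le1$. Thus $|\lambda_k|\le1$, and the induction continues.

*Step 2: the gradients.* Off $Q_k$, differentiation and (3) give $\nabla h_k=Du^T(\lambda_k-\lambda)+E_k$, where

$$\begin{aligned}E_k={}&r[\beta(s)-\langle\lambda,B(\xi)\rangle]\nabla\zeta-\zeta r\,D\lambda^TB(\xi)\\&+\zeta\big[\beta(s)-s\beta'(s)-\langle\lambda,B(\xi)-DB(\xi)\xi\rangle\big]\nabla r+\zeta\beta'(s)\frac\rho v\nabla\rho .\end{aligned}$$

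By (4) and (5),

$$|E_k|\le2^{-k-2}\min\{1,\operatorname{dist}(\cdot,Y_k)\}+|\nabla\rho|\le2^{-k-1}.$$

Moreover $E_k$ tends to $0$ at every point of $P_k$. At points of $P_k\cap Y_k$ this follows from the last estimate. At points of $P_k\cap U_k$ it holds because $\zeta,r,\lambda$ are smooth there, while $s$, $\xi$ and $\nabla\rho$ tend to $0$.

Off $Q_k$, put

$$W_k:=\nabla h_k-A^T(\lambda_k-\lambda_{k-1})=(Du_k-A)^T(\lambda_k-\lambda_{k-1})+E_k.$$

Since $\lambda_k=\lambda_{k-1}$ outside $U_k$, we have $|W_k|\le2^{-k}$. Furthermore, $W_k$ *has a limit at every $x\in\Omega$*. Indeed, if $x\in P_k$, the limit is $0$. If $x\in Q_{k-1}\setminus P_k$, then $W_k$ vanishes near $x$. If $x\notin Q_k$, then $h_k,\lambda_k,\lambda_{k-1}$ are smooth near $x$ and $A$ is continuous at $x$.

By (6), $h_k$ is continuous on $\mathbb R^n$. It vanishes on $Y_k$, and off $Y_k$ it is locally Lipschitzian with gradient bounded almost everywhere. So it is Lipschitzian. Summing over the steps, we get

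$$\nabla g_k=A^T\lambda_k+W_1+\dots+W_k\quad\text{off the null set }Q_k,\tag{7}$$

and hence $\operatorname{Lip}g_k\le2$. By (6), $g_k$ converges uniformly to a $2$-Lipschitzian function $g$. Near a point outside $C$ only finitely many $h_k$ are nonzero, so $g$ is smooth off $C$.

*Step 3: proof of (i).* Let $x\in\Omega$ and let $w_i$ be the limit of $W_i$ at $x$. Given $\eta>0$, there is a ball centred at $x$ on which, almost everywhere,

$$\|A-A(x)\|+\sum_i|W_i-w_i|\le\eta .$$

By (7), the difference quotients of $g_k$ in the direction $e$ within this ball are at most $|A(x)e|+\langle w_1+\dots+w_k,e\rangle+\eta$. Letting $k\to\infty$ and then $\eta\to0$, we get $g^0(x;e)\le|A(x)e|+\langle\sum w_i,e\rangle$. Hence $\omega(g;x,e)\le2|A(x)e|$.

Suppose in addition that $x\in P_k\setminus Q_{k-1}$. Then $x\in U_k$ and $g_{k-1}$ is smooth near $x$. In the notation of the $k$th step, $\zeta(x)=1$ and $h_k=\zeta(v-\langle\lambda,u\rangle)$ near $x$. Thus

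$$h_k(x+te)=|t|\,|A(x)e|-t\langle\lambda(x),A(x)e\rangle+o(t).$$

Since $x\in Y_i$ for $i>k$, (6) gives $|g(y)-g_k(y)|\le|y-x|^2$. Therefore $\Delta_t(g;x,e)\to2|A(x)e|$, and (i) follows from Lemma 3.1(i).

*Step 4: proof of (ii).* Let $x\notin\bigcup P_k$ and take $t:=\tau_k(x)\in\,]0,1/k]$. Then $|\Delta_t(g_k;x,e)|\le1/k$. By (6) we have $|g-g_k|\le2^{-k}\tau_k$, and $\tau_k(x\pm te)\le3t/2$. Hence $|\Delta_t(g;x,e)|\le1/k+5\cdot2^{-k}$. Letting $k\to\infty$ gives (ii). ■

The last lemma provides kinks whose size oscillates with the scale outside a prescribed $F_{\sigma\delta}$ set. The sequence $(\theta_m)$ in its proof is the classical device behind the Hahn–Sierpiński description of convergence sets (see [7, Section 23]).

**Lemma 3.4** *Let $R\subset\mathbb R^n$ be an $F_{\sigma\delta}$ set. There are a function $\Phi$ on $\mathbb R^n\times[0,\infty[$ with $0\le\Phi(x,s)\le s$ and a sequence $s_m\downarrow0$ with the following properties.*

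(i) *$\Phi(x,s)/s\to1$ as $s\downarrow0$ if and only if $x\in R$.*

(ii) *$\Phi(x,cs_m)/s_m\to c$ for all $x\in\mathbb R^n$ and $c\ge0$.*

(iii) *For each nonempty compact null set $P$ with a defining map $u$, there is a Lipschitzian function $q$, of class $C^1$ off $P$, such that*
$$\omega(q;x,e)\le2|Ae|\quad\text{and}\quad\Delta_t(q;x,e)=2t^{-1}\Phi(x,t|Ae|)+o(1)\quad(t\downarrow0)$$
*whenever $u$ is adapted to $A\in\mathcal O$ at $x\in P$.*

**Proof** Write $\mathbb R^n\setminus R=\bigcup_i\bigcap_lO_{il}$, with $O_{il}$ open and decreasing in $l$. For each pair $(i,l)$ choose a sequence of smooth functions with values in $[0,2^{-i}]$ and compact supports in $O_{il}$. We require that their supports be locally finite in $O_{il}$, and that at each point of $O_{il}$ one of the functions equal $2^{-i}$. Arrange all these sequences in a single sequence $(\theta_m)$.

If $x\in R$, then for each $i$ only finitely many of the functions with first index $i$ are nonzero at $x$. If $x\notin R$, then for some $i$ infinitely many of them equal $2^{-i}$ at $x$. So $\theta_m(x)\to0$ exactly when $x\in R$.

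Choose $t_m>0$ with $t_{m+1}\le t_m/(m+2)$ and $\sum t_m\operatorname{Lip}\theta_m\le1$. Let $\psi\colon\mathbb R\to[0,1]$ be smooth, with support in $[1,2]$ and integral $1/2$. Put

$$\Phi(x,s):=s-\sum_m\theta_m(x)\int_0^s\psi(\sigma/t_m)\,d\sigma .$$

The intervals $[t_m,2t_m]$ are disjoint. Hence $\Phi$ is Lipschitzian, it is $C^1$ for $s>0$, $0\le\partial_s\Phi\le1$, and $\nabla_x\Phi\to0$ uniformly as $s\downarrow0$.

If $\theta_m(x)\to0$, then $\partial_s\Phi(x,s)\to1$. On the other hand, $\Phi(x,2t_m)/(2t_m)\le1-\theta_m(x)/4$. This proves (i). Put $s_m:=(t_mt_{m+1})^{1/2}$. For large $m$ we have $cs_m<t_m$, so $0\le cs_m-\Phi(x,cs_m)\le2t_{m+1}=o(s_m)$. This proves (ii).

For (iii), let $q(y):=\Phi(y,v(y))$ with $v$ as in (3). As $y\to x$ off $P$, we have $\nabla q(y)=A^T\mu(y)+o(1)$ with $|\mu(y)|\le1$. So $\omega(q;x,e)\le2|Ae|$ by Proposition 2.2(ii). Finally, $q(x)=0$ and $v(x\pm te)=t|Ae|+o(t)$, whence $q(x\pm te)=\Phi(x,t|Ae|)+o(t)$. ■

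## 4 The Layers of Regular Points

We begin with necessity. The covering of $R_d(f)$ by Lipschitzian surfaces that results from (A3) is of the kind proved in [13], [14]. The converse requires the finer information recorded in Definition 2.1.

**Proposition 4.1** *Let $f\colon\mathbb R^n\to\mathbb R$ be continuous and let $1\le d\le n$. Then $S_d(f)$, $R_d(f)$ and the restriction of $V_f$ to $R_d(f)$ form an admissible triple of order $d$.*

**Proof** *Condition (A2).* Let $\Lambda_j(x)$ be the set of sums $\sum_{i=0}^nc_i\xi_i$ with $|c_i|\le j$, $\xi_i\in N_L(x)$ and $|\xi_i|\le1$. Each $\Lambda_j$ has closed graph, and $\Lambda_j(x)$ increases to $\operatorname{span}N_L(x)$. Let $F_j$ be the set of $x$ with $|x|\le j$ for which there are orthonormal vectors $v_1,\dots,v_d$ with all $(v_i,0)\in\Lambda_j(x)$. These sets are compact and their union is $S_d(f)$.

Suppose that $x_m\to x$ in $R_d(f)\cap F_j$. The orthonormal vectors attached to $x_m$ form a basis of $V_f(x_m)$, and every cluster point of these bases is a basis of $V_f(x)$. Hence $V_f(x_m)\to V_f(x)$.

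*Condition (A1).* For $a\in\mathbb R^{n+1}$, $\varepsilon>0$ and $m\ge1$, let $K(a,\varepsilon,m)$ be the compact set of points $x$ with $|x|\le m$ such that

$$\langle a,z-z_x\rangle\le\varepsilon|z-z_x|\quad\text{for all }z\in\operatorname{epi}f\text{ with }|z-z_x|<1/m.\tag{8}$$

If $\operatorname{dist}(a,N_F(x))<\varepsilon$, then $x\in K(a,\varepsilon,m)$ for all large $m$. We claim that $N_L(x)=N_F(x)$ if and only if, for all rational $a$ and $\varepsilon>0$,

$$\operatorname{dist}(a,N_L(x))>\varepsilon\quad\text{or}\quad x\in\bigcup_mK(a,2\varepsilon,m).\tag{9}$$

Necessity is clear. Conversely, let $\xi\in N_L(x)$ and take a rational $a$ with $|a-\xi|\le\varepsilon$. Then (9) gives $\langle\xi,z-z_x\rangle\le3\varepsilon|z-z_x|$ for $z\in\operatorname{epi}f$ near $z_x$. As $\varepsilon$ is arbitrary, $\xi\in N_F(x)$.

The first alternative in (9) defines an open set and the second an $F_\sigma$ set. The points where $N_L(x)$ contains a nonhorizontal vector also form an $F_\sigma$ set. By (1), $R(f)$ is therefore an $F_{\sigma\delta}$ set. So is $R_d(f)=(R(f)\cap S_d(f))\setminus S_{d+1}(f)$.

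*Condition (A3).* Consider the countably many compact sets $P=\bigcap_{j=0}^dK(a_j,\varepsilon,m)$, where $a_0,\dots,a_d$ are linearly independent rational vectors, $\varepsilon>0$ is rational, $m\in\mathbb N$, and

$$\max_j|\langle a_j,h\rangle|>\varepsilon|h|\quad\text{for all nonzero }h\in\operatorname{span}\{a_0,\dots,a_d\}.\tag{10}$$

If $x\in R_d(f)$, then $N_F(x)$ contains $d+1$ linearly independent vectors. For a small $\varepsilon$, (10) holds for all tuples sufficiently close to them. Hence the sets $P$ cover $R_d(f)$.

Let $x\in R_d(f)\cap P$ and put $L:=N_C(x)^\perp$, so that $\dim L=n-d$. Let $y_i\ne y_i'$ tend to $x$ in $P$, and put $t_i:=|z_{y_i'}-z_{y_i}|$. Passing to a subsequence, assume that $(z_{y_i'}-z_{y_i})/t_i\to w$. For $l\in L$, Proposition 2.1(ii) gives points of $\operatorname{epi}f$ of the forms

$$z_{y_i}+t_il+o(t_i)\qquad\text{and}\qquad z_{y_i'}-t_il+o(t_i).$$

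Insert the first in (8) at $y_i'$ and the second in (8) at $y_i$. In the limit we get $|\langle a_j,w-l\rangle|\le\varepsilon|w-l|$ for all $j$. By homogeneity and continuity, $|\langle a_j,h\rangle|\le\varepsilon|h|$ on the whole subspace $L+\mathbb Rw$. By (10), this subspace meets the span of the $a_j$ only at $0$, so its dimension is at most $n-d$. Therefore $w\in L$.

Write $w=(w',\sigma)$ with $w'\in\mathbb R^n$. The unit vector $w$ is orthogonal to some vector $(p,-1)$, so $w'\ne0$. It is also orthogonal to $V_f(x)\times\{0\}$. Hence $(y_i'-y_i)/|y_i'-y_i|$ converges to $w'/|w'|\in V_f(x)^\perp$. This proves (A3). ■

For the converse we need defining maps, which come from Whitney's extension formula.

**Lemma 4.1** *Let $P$ be a nonempty compact null set and let $A\colon\mathbb R^n\to\mathcal O$. There is a defining map of $P$ that is adapted to $A(x)$ at every $x\in P$ where $A$ is continuous and $A(x)(y'-y)=o(|y'-y|)$ as $y,y'\to x$ in $P$.*

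**Proof** Write $d_P:=\operatorname{dist}(\cdot,P)$. By [11, Chapter VI] there are a smooth locally finite partition of unity $(\varphi_i)$ on $\mathbb R^n\setminus P$, points $p_i\in P$ and a constant $c$ such that $|y-p_i|\le c\,d_P(y)$ on the support of $\varphi_i$, and $\sum|\nabla\varphi_i|\le c/d_P$. Put $u:=0$ on $P$ and

$$u(y):=\sum_i\varphi_i(y)A(p_i)(y-p_i)\quad\text{off }P.$$

Then $|u|\le c\,d_P$, and $\|Du\|\le1+c^2$ off $P$. So $u$ is a defining map.

Let $x$ be as in the statement, let $y\notin P$, and let $p$ be a point of $P$ nearest to $y$. Since $\sum\nabla\varphi_i=0$,

$$Du(y)=\sum_i\varphi_i(y)A(p_i)+\sum_i\big[(A(p_i)-A(x))(y-p_i)+A(x)(p-p_i)\big]\nabla\varphi_i(y)^T .$$

As $y\to x$, the first sum tends to $A(x)$. The brackets are $o(d_P(y))$, uniformly over the indices $i$ with $y\in\operatorname{supp}\varphi_i$. Hence $Du(y)\to A(x)$. ■

We can now prove the main result.

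**Theorem 4.1** *Let $1\le d\le n$, let $R\subset S\subset\mathbb R^n$, and let $V$ be a field of $d$-dimensional subspaces on $R$. The following are equivalent.*

(i) *$(S,R,V)$ is admissible of order $d$.*

(ii) *There is a continuous function $f\colon\mathbb R^n\to\mathbb R$ with $S_d(f)=S$, $R_d(f)=R$ and $V_f=V$ on $R$.*

(iii) *There is a Lipschitzian function $f$ as in (ii) that is strictly differentiable at every point outside $S$ and satisfies $R(f)=(\mathbb R^n\setminus S)\cup R$.*

**Proof** Clearly (iii) implies (ii), and (ii) implies (i) by Proposition 4.1. Assume (i), with the sets $P_k$ of (A3) chosen null.

*Step 1: choice of bases.* Cover the Grassmannian of $d$-dimensional subspaces by finitely many compact sets $\mathcal W$, over each of which an orthonormal basis can be chosen continuously. By (A2), the sets $\{x\in R\cap F_i:V(x)\in\mathcal W\}$ are relatively closed in $R$. Enumerate the closures of the nonempty ones as $C_1,C_2,\dots$; the list may be finite or empty.

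The compact sets $C_j\subset S$ cover $R$, and $R\cap C_j$ is dense in $C_j$. There are continuous maps $A_j\colon R\cap C_j\to\mathcal O$ such that the rows of $A_j(x)$ span $V(x)$. Moreover

$$S=Z_0\cup\bigcup_jC_j,\qquad\text{where } Z_0:=\bigcup_i\big(F_i\setminus\overline{R\cap F_i}\big)$$

is an $F_\sigma$ set disjoint from $R$.

Extend $A_j$ to $C_j$ by choosing a cluster value at each point of $C_j\setminus R$. Then extend it to $\mathbb R^n$ by taking its value at a nearest point of $C_j$. The extension is continuous at every point of $R\cap C_j$.

*Step 2: the function.* Fix $j$. Apply Lemma 4.1 to $A_j$ and each nonempty set $P_k\cap C_j$, and call the resulting map $u_{jk}$. Lemma 3.3, applied to $C_j$, $A_j$ and these maps, gives a function $g_j$ and a $G_\delta$ set $\Omega_j\subset C_j$. By (A3), $R\cap C_j\subset\Omega_j$. Hence

$$Z:=Z_0\cup\bigcup_j(C_j\setminus\Omega_j)$$

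is an $F_\sigma$ subset of $S\setminus R$.

Take $\Phi$ and $(s_m)$ from Lemma 3.4 for the set $R$, and let $q_{jk}$ be the function that this lemma associates with $u_{jk}$. Choose $c_{jk}>0$ with $\sum c_{jk}(1+\operatorname{Lip}q_{jk})<\infty$, and put

$$g:=\tilde g+q,\qquad\tilde g:=\sum_j10^{-j}g_j,\qquad q:=\sum_{j,k}c_{jk}q_{jk}.$$

If $x\notin S$, every term is $C^1$ near $x$, so $g$ is strictly differentiable at $x$ by Lemma 3.1(iii).

*Step 3: the points of $S\setminus Z$.* Let $x\in S\setminus Z$. The set $J:=\{j:x\in C_j\}$ is nonempty, and $x\in\Omega_j$ for all $j\in J$. Let $j_0:=\min J$, and let $H$ be the $d$-dimensional row space of $A_{j_0}(x)$. There are three cases.

(a) *$x\in R$.* Then $x$ belongs to some $P_k$. By Lemmas 3.3(i) and 3.4, the functions $g_j$ with $j\in J$ and the functions $q_{jk}$ with $x\in P_k\cap C_j$ are regular at $x$, with width $2|\pi_{V(x)}e|$ in the direction $e$. All the other terms are $C^1$ near $x$. By Lemma 3.1(iii), $x\in R(g)$ and $V_g(x)=V(x)$.

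(b) *$x\notin R$ and $x\in P_{k_0}$ for some $k_0$.* Let $e\in H$. Every $g_j$ is regular at $x$, so $\Delta_t(\tilde g;x,e)$ has a nonnegative limit. By Lemma 3.4(iii) and uniform convergence,

$$\Delta_t(q;x,e)=\sum2c_{jk}\,t^{-1}\Phi\big(x,t|A_j(x)e|\big)+o(1),$$

where the sum runs over the pairs with $x\in P_k\cap C_j$. Each term is at most $2c_{jk}|A_j(x)e|$, and it tends to this value along $t=s_m$. Thus the upper limit of $\Delta_t(q;x,e)$ is $\sum2c_{jk}|A_j(x)e|>0$.

By Lemma 3.4(i), the term with index $(j_0,k_0)$ has lower limit less than $2c_{j_0k_0}$. So $\Delta_t(q;x,e)$ has no limit, and neither has $\Delta_t(g;x,e)$. Consequently $x\notin R(g)$, and $\omega(g;x,e)\ge\limsup_{t\downarrow0}\Delta_t(g;x,e)>0$.

(c) *$x\notin\bigcup P_k$.* Let $e\in H$. At the points $y\in R\cap C_{j_0}$ we have $\omega(g_{j_0};y,e)=2|A_{j_0}(y)e|$. These points are dense in $C_{j_0}$, and $A_{j_0}$ is continuous at $x$. By upper semicontinuity, $\omega(g_{j_0};x,e)\ge2$. Lemma 3.3(ii) then gives $\delta(g_{j_0};x,e)\ge2$.

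The function $q$ and the functions $g_j$ with $j<j_0$ are strictly differentiable at $x$. The sum $\sum_{j>j_0}10^{-j}g_j$ has Lipschitz constant at most $\frac29\,10^{-j_0}$. By Lemma 3.1(ii), both $\omega(g;x,e)$ and $\delta(g;x,e)$ are at least $(2-\frac89)10^{-j_0}>0$. In particular $x\notin R(g)$.

In cases (b) and (c), no unit vector of $H$ is orthogonal to $V_g(x)$. Hence $\dim V_g(x)\ge d$.

*Step 4: conclusion.* We have shown that $g$ has the properties required in (iii) at every point outside $Z$. Apply Lemma 3.2 to $g$ and $Z$. By Lemma 3.1(ii), the resulting function $f$ keeps these properties outside $Z$. At the points $x$ of $Z\subset S\setminus R$, it is not regular and $\dim V_f(x)=n\ge d$. Thus $f$ satisfies (iii). ■

On the line there is only one layer besides $R_0(f)$, and the theorem answers our question completely.

**Corollary 4.1** *For a set $E\subset\mathbb R$ the following are equivalent.*

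(i) *$E=R(f)$ for some continuous function $f\colon\mathbb R\to\mathbb R$.*

(ii) *$E=R(f)$ for some Lipschitzian function $f\colon\mathbb R\to\mathbb R$.*

(iii) *$E$ is the set of points at which $\partial^Hf$ is closed, in the sense of [3], for some Lipschitzian function $f\colon\mathbb R\to\mathbb R$.*

(iv) *$E$ is the union of a $G_\delta$ set and a countable set.*

**Proof** Assertions (ii) and (iii) are equivalent by [3, Corollary 4.1], and (ii) implies (i). By Proposition 4.1, $R_0(f)$ is a $G_\delta$ set and $R_1(f)$ is countable, so (i) implies (iv). Finally, if $G$ is a $G_\delta$ set and $D$ is countable, then $(\mathbb R\setminus G,\,D\setminus G,\,V\equiv\mathbb R)$ is admissible, with singletons as the sets $P_k$. So (iv) implies (ii) by Theorem 4.1. ■

In higher dimensions, call a set *thin* if it is covered by countably many Lipschitzian surfaces of dimension $n-2$. In the plane this means countable.

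**Corollary 4.2** *Let $n\ge2$ and $E\subset\mathbb R^n$. The following are equivalent.*

(i) *$E$ differs by a thin set from $R(f)$ for some continuous function $f$.*

(ii) *$E$ differs by a thin set from $R(f)$ for some Lipschitzian function $f$.*

(iii) *$E$ differs by a thin set from $(\mathbb R^n\setminus S)\cup R$ for some admissible triple $(S,R,V)$ of order $1$.*

**Proof** The layers $R_d(f)$ with $d\ge2$ are thin by Proposition 4.1. It remains to apply Theorem 4.1 with $d=1$. ■

If sets of zero Hausdorff measure $\mathcal H^{n-1}$ are neglected, the criterion becomes a condition on ordinary tangent planes.

**Corollary 4.3** *Let $n\ge2$. Up to $\mathcal H^{n-1}$-negligible sets, the sets $R(f)$ with $f$ continuous, or with $f$ Lipschitzian, are exactly the sets $(\mathbb R^n\setminus S)\cup R$ with $R\subset S$ such that:*

(i) *$R$ is the union of countably many disjoint compact sets $P_k$, each contained in a $C^1$ hypersurface $M_k$;*

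(ii) *$S$ is the union of countably many compact sets $F_j$ such that the field equal to the tangent plane $T_xM_k$ at $x\in P_k$ is continuous on each $R\cap F_j$.*

**Proof** Under (i) and (ii), the field of normal lines makes $(S,R,V)$ admissible of order $1$, and Theorem 4.1 applies.

Conversely, let $f$ be continuous and put $S:=S_1(f)$. The Borel set $R_1(f)$ is covered by countably many Lipschitzian hypersurfaces. Up to a negligible set it is therefore covered by countably many $C^1$ hypersurfaces [5, 3.1.16]. Split almost all of it into countably many disjoint Borel sets, each contained in one such hypersurface $M$ and in one of the compact sets of (A3). At a density point $x$ of such a Borel set relative to $M$, condition (A3) forces $V_f(x)=(T_xM)^\perp$. Exhaust these density points, up to a negligible set, by disjoint compact sets. This gives (i), and (ii) follows from (A2). ■

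**Remark 4.1** Let $n\ge2$, and let $R$ be any $F_{\sigma\delta}$ subset of a countable union of parallel hyperplanes. Taking $S=\mathbb R^n$ and $V$ constant in Theorem 4.1, we see that $R=R(f)$ for a Lipschitzian function $f$. So the class $F_{\sigma\delta}$ obtained for $R(f)$ in the proof of Proposition 4.1 cannot be lowered when $n\ge2$. Such sets are meager, whereas the weaker property of pseudo-regularity always holds generically for locally Lipschitzian functions (see Giles and Sciffer [6]).

## 5 Regularity along Crossing Hypersurfaces

Let $n\ge2$. We call $z$ a *crossing point* of a set $E$ if $E$ contains two $C^1$ hypersurfaces through $z$ with different tangent hyperplanes at $z$. The hypersurfaces may be arbitrarily small, and so may the angle between them. The next theorem shows that regularity on a meager set with many crossing points forces regularity on a residual set.

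**Theorem 5.1** *Let $f$ be locally Lipschitzian on $\mathbb R^n$. If the crossing points of $R(f)$ are dense in an open set $U$, then $f$ is strictly differentiable, and hence regular, on a dense $G_\delta$ subset of $U$.*

**Proof** Fix $e$ and write $\omega(y):=\omega(f;y,e)$. Let $z$ be a crossing point of $R(f)$, with tangent hyperplanes $T_1\ne T_2$ regarded as linear subspaces. We claim that, for $a>0$,

$$\omega\ge a\text{ near }z\quad\Longrightarrow\quad\omega(z)\ge2a.\tag{11}$$

Let $h\in T_1\cup T_2$, and take a $C^1$ curve $\gamma$ in $R(f)$ with $\gamma(0)=z$ and $\gamma'(0)=h$. The function $f\circ\gamma$ is differentiable at almost every $s$. At such an $s$, regularity gives $f^0(\gamma(s);\pm\gamma'(s))=\pm(f\circ\gamma)'(s)$, that is,

$$\langle p,\gamma'(s)\rangle=(f\circ\gamma)'(s)\quad\text{for all }p\in\partial^Cf(\gamma(s)).$$

Since $f$ is regular at $z$, the mean of $(f\circ\gamma)'$ over $[0,t]$ tends to $f^0(z;h)$. We can therefore choose such parameters $s_i\downarrow0$ with $\liminf(f\circ\gamma)'(s_i)\ge f^0(z;h)$. Take $p_i,p_i'\in\partial^Cf(\gamma(s_i))$ with $\langle p_i-p_i',e\rangle\ge a$. Along a subsequence they converge to $p,p'\in\partial^Cf(z)$ with

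$$\langle p,h\rangle=\langle p',h\rangle=f^0(z;h),\qquad\langle p-p',e\rangle\ge a.$$

So the slope of the convex function $t\mapsto f^0(z;h+te)$ jumps by at least $a$ at $t=0$.

Some line parallel to $e$ contains two distinct points of $T_1\cup T_2$. Indeed, if $e\in T_1\cup T_2$, take $\mathbb Re$; otherwise take the line through any point of $T_1\setminus T_2$. Along this line the slopes of $f^0(z;\cdot)$ have two jumps of size at least $a$. They lie in the interval $[-f^0(z;-e),f^0(z;e)]$, whose length is $\omega(z)$. This proves (11).

Being upper semicontinuous, $\omega$ is continuous at the points of a dense $G_\delta$ subset of $U$. At such a point $x$, applying (11) at nearby crossing points gives $\omega(x)\ge2\omega(x)$, so $\omega(x)=0$. Letting $e$ run through a basis, we find that $\partial^Cf$ is single-valued on a dense $G_\delta$ subset of $U$. Proposition 2.2(iii) completes the proof. ■

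**Example 5.1** By Remark 4.1, each of $\mathbb Q\times\mathbb R$ and $\mathbb R\times\mathbb Q$ is the set of regular points of a Lipschitzian function on $\mathbb R^2$. Their union is meager and has a dense set of crossing points. By Theorem 5.1, it is not the set of regular points of any locally Lipschitzian function.

On the line, adding a countable set to a set of the form $R(f)$ gives another set of that form. Our last result shows that this fails in the plane.

**Theorem 5.2** *There are a Lipschitzian function $f$ on $\mathbb R^2$ and a countable set $D$ such that $R(f)\cup D$ is not the set of regular points of any locally Lipschitzian function.*

**Proof** Let $(O_i)$ be a countable base of open discs. We construct points $z_i\in O_i$, pairwise disjoint compact sets $X_i=\alpha_i\cup\alpha_i'$, each formed by two $C^1$ arcs crossing at $z_i$, and continuous functions $m_i\colon\mathbb R^2\setminus\{z_i\}\to[0,2^{-i}]$.

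At the $i$th step choose $z_i\in O_i$ outside $X_1\cup\dots\cup X_{i-1}$. The function $M:=m_1+\dots+m_{i-1}$ is continuous near $z_i$. By Peano's theorem, the equations

$$y'=M(t,y)\qquad\text{and}\qquad y'=M(t,y)+2^{-i}$$

have solutions whose graphs pass through $z_i$. Let $\alpha_i$ and $\alpha_i'$ be compact arcs of these graphs, extending on both sides of $z_i$. Take them so short that they meet only at $z_i$ and avoid the earlier sets $X_j$. By Urysohn's lemma in $\mathbb R^2\setminus\{z_i\}$, choose $m_i$ equal to $2^{-i}$ on $\alpha_i'\setminus\{z_i\}$, and equal to $0$ on $\alpha_i\setminus\{z_i\}$ and on the earlier sets $X_j$.

Put $D:=\{z_i:i\ge1\}$ and $R:=\bigcup_i(X_i\setminus\{z_i\})$. The set $R$ is an $F_\sigma$ set. The function $m:=\sum m_i$ is continuous on $R$, and $m(x)$ is the slope of the arc through $x\in R$. Let $V(x):=\mathbb R\,(-m(x),1)$. Then $(\mathbb R^2,R,V)$ is admissible of order $1$, with the sets $X_i$ in (A3). By Theorem 4.1, $R=R(f)$ for a Lipschitzian function $f$.

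The set $R\cup D=\bigcup X_i$ is meager, and every point of the dense set $D$ is a crossing point of it. By Theorem 5.1, it is not the set of regular points of a locally Lipschitzian function. ■

**Remark 5.1** In this example $(\mathbb R^2,R,V)$ is admissible of order $1$, the triple $(D,D,V\equiv\mathbb R^2)$ is admissible of order $2$, and $D\cap R=\varnothing$. Yet no locally Lipschitzian function realizes both triples. An exact description of $R(f)$ for $n\ge2$ must therefore include conditions linking different layers. We do not determine those conditions here.
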